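\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\Kc}{\mathsf{Kc}}
\newcommand{\coef}{\mathsf{coef}}
\newcommand{\pup}{p_{\mathrm{up}}}
\newcommand{\pdown}{p_{\mathrm{down}}}
\newcommand{\fup}{f_{\mathrm{up}}}
\newcommand{\fdown}{f_{\mathrm{down}}}
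\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\title{Sandwiching Polynomials for Concepts\\ with Smooth Boundary in an Arbitrary Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for testable learning and for learning under distribution shift rest on low-degree sandwiching polynomials. Klivans, Stavropoulos and Vasilyan construct such polynomials for concepts that have low intrinsic dimension and smooth boundary. Together, these two hypotheses say that the label rarely changes under perturbations from one particular convex set, a cylinder over a Euclidean ball. We ask what determines the degree when the cylinder is replaced by an arbitrary symmetric convex set $K$.

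The answer is the fundamental frequency $\omega(K)$, the square root of the first Dirichlet eigenvalue of $K$. Under any $\gamma$-strictly subexponential distribution, a concept whose boundary is $\sigma$-smooth with respect to $K$ has $\mathcal L_s$-sandwiching degree $O((\sigma\omega(K)/\eps^s)^{1+1/\gamma}+\log(2/\eps))$, with no other dependence on the dimension. For every $K$ and all small $\eps$ we prove a lower bound that matches up to a factor polylogarithmic in the dimension. It matches up to a constant for all unconditional norms, and for all subspaces of $L_p$ with $1<p<\infty$ fixed. For example, the optimal degree for concepts $F(Wx)$ is governed by the nuclear norm of $W$, whatever its rank. The lower bound combines the geometry of Banach spaces with online prediction and secret sharing.
\end{abstract}

\section{Introduction}

Low-degree polynomial approximation is the standard route to agnostic learning \cite{KKMS08}. Learners that must also certify their output need more. A pair of polynomials \emph{sandwiches} a function $f$ if
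\[
\pdown(x)\le f(x)\le \pup(x)\qquad\text{for every }x\in\R^d.
\]
The \emph{$(\eps,s)$-sandwiching degree} of $f$ under a distribution $\D$ is the least degree of such a pair with $\E_\D[(\pup-\pdown)^s]\le\eps^s$. Bounds on this degree give algorithms for testable learning \cite{RV23,GKK23}, for learning with distribution shift \cite{CKK24,GSSV24}, and for learning from heavily contaminated data \cite{KSTV25}.

Klivans, Stavropoulos and Vasilyan \cite{KSV26} gave a general geometric criterion for low sandwiching degree. Suppose that $f:\R^d\to\{\pm1\}$ depends only on a $k$-dimensional projection, and that a sample from $\D$ falls within Euclidean distance $\rho$ of its decision boundary with probability at most $\sigma\rho$. If the tails of $\D$ decay like $\exp(-\Omega(r^{1+\gamma}))$ in every direction, they obtain degree
\begin{equation}\label{eq:ksv}
\widetilde O\bigl(\sigma k^{3/2}/\eps^{s+1}\bigr)^{1+1/\gamma}\qquad\text{for fixed }s .
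\end{equation}

This criterion treats each direction as either irrelevant or fully relevant. A network whose first layer has full rank and rapidly decaying singular values is charged for all $d$ directions. A classifier that tolerates $\ell_\infty$ perturbations gets credit only for the Euclidean ball inside the cube. In both examples, the label is stable under a much larger set of perturbations than the criterion can use. This suggests a question that, to our knowledge, has not been considered.

\begin{quote}
\emph{Suppose that the boundary of a concept is smooth with respect to an arbitrary norm or seminorm. Which property of the norm determines the sandwiching degree?}
\end{quote}

We show that it is the lowest frequency at which the unit ball vibrates when its boundary is held fixed.

\subsection{Our Results}

Let $\|\cdot\|_K$ be a nonzero seminorm on $\R^d$ with open unit ball $K$. Its \emph{rank} $k$ is the codimension of its kernel. We write $|x|$ for the Euclidean norm.

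\begin{definition}[Smooth $K$-Boundary]
The \emph{margin} of $f:\R^d\to\{\pm1\}$ at $x$ is $\Delta_f(x)=\inf\{\|z\|_K: f(x+z)\ne f(x)\}$. For $\sigma>0$, the concept $f$ has \emph{$\sigma$-smooth $K$-boundary} under $\D$ if $\pr_{x\sim\D}[\Delta_f(x)\le\rho]\le\sigma\rho$ for all $\rho\ge0$.
\end{definition}

The setting of \cite{KSV26} corresponds to $\|x\|_K=|Wx|$, where $W$ has $k$ orthonormal rows.

\begin{definition}[Fundamental Frequency]
The \emph{fundamental frequency} of an open set $K\subseteq\R^d$ is the square root of the bottom of its Dirichlet spectrum:
\[
\omega(K)=\inf\bigl\{\|\nabla\phi\|_{L^2}/\|\phi\|_{L^2}\;:\;0\ne\phi\in C_c^\infty(K)\bigr\}.
\]
\end{definition}

Call a seminorm \emph{unconditional} if, in some orthonormal basis, it is unchanged by flipping the signs of coordinates. Put $\kappa(K)=1$ in that case, and otherwise let $\kappa(K)$ be the K-convexity constant of the associated normed space. Always $\kappa(K)=O(\log(k+1))$. Moreover $\kappa(K)=O_p(1)$ for subspaces of $L_p$ and of the Schatten class $S_p$, where $1<p<\infty$ (Fact~\ref{fact:pisier}).

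\begin{theorem}[Main Theorem]\label{thm:main}
Fix $s\ge1$ and tail parameters $\alpha,\beta,\gamma$ as in Definition~\ref{def:tails}. Let $\ell_K(\sigma,\eps)$ be the largest $(\eps,s)$-sandwiching degree of a concept with $\sigma$-smooth $K$-boundary under a $\gamma$-strictly subexponential distribution. For every $d$, $K$ and $\sigma$,
\[
c\left(\frac{\sigma\,\omega(K)}{\kappa(K)\,\eps^{s}}\right)^{1+1/\gamma}
\le\ \ell_K(\sigma,\eps)\ \le\
C\left(\frac{\sigma\,\omega(K)}{\eps^{s}}\right)^{1+1/\gamma}+C\log\frac2\eps ,
\]
where $c,C>0$ depend only on $\alpha,\beta,\gamma,s$. The upper bound holds for all $\eps\in(0,1)$. The lower bound holds for all $\eps\le\eps_0(K,\sigma,\alpha,\beta,\gamma,s)$, even for ordinary $\mathcal L_s$-approximation.
\end{theorem}

The degree is therefore determined up to a constant factor whenever $\kappa(K)=O(1)$. We do not know whether the factor $\kappa(K)$ can be removed for all norms. Table~\ref{table} lists some consequences.

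\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
\textbf{Concepts} & \textbf{This Work} & \textbf{Prior Work} \cite{KSV26}\\
\midrule
$\sigma$-smooth for $|Wx|$ & $\Theta(\sigma\|W\|_*)$ & $\sigma\|W\|_{\mathrm{op}}\rank(W)^{3/2}$\\[2pt]
$\sigma$-smooth for $\|Wx\|_\infty$ & $O(\sigma\|W\|_F)$ & $\sigma\|W\|_{2\to\infty}\rank(W)^{3/2}$\\[2pt]
$\sigma$-smooth for $\ell_p$ on $k$ coordinates & $\Theta(\sigma k^{1/2+1/p})$ & $\sigma k^{1+\max\{1/2,1/p\}}$\\[2pt]
Functions of $t$ concepts, each $k$-dimensional, $\sigma$-smooth & $O(\sigma k\,t^{3/2})$ & $\sigma k^{3/2}t^{5/2}$\\
\bottomrule
\end{tabular}
\caption{An entry $\Xi$ stands for degree $(\Xi/\eps^s)^{1+1/\gamma}$ in the middle column, and for degree $\widetilde O(\Xi/\eps^{s+1})^{1+1/\gamma}$ in the last, as $\eps\to0$. The last column applies \eqref{eq:ksv} after converting to Euclidean smoothness. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$.}
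\label{table}
\end{table}

The hard distribution in Theorem~\ref{thm:main} is built for the given norm. At the price of more logarithms, the Gaussian is hard for all norms. We say that $K$ is in \emph{Faber--Krahn position} \cite{FP26} if it is bounded and minimizes $\omega$ among its volume-preserving linear images.

\begin{theorem}[Gaussian Lower Bound]\label{thm:gauss}
Let $s\ge1$ be an integer. For every $K$ and $\sigma$, and all sufficiently small $\eps$, some concept with $\sigma$-smooth $K$-boundary under the standard Gaussian has $(\eps,s)$-sandwiching degree at least
\[
\frac{c\,\sigma^2\,\omega(K)^2}{s\,\eps^{2s}\log^5(k+1)},
\]
where $c>0$ is universal. If $K$ is in Faber--Krahn position, the logarithmic factor can be omitted.
\end{theorem}

\subsection{Our Techniques}

\paragraph{Sandwiching by Band-Limited Functions}
We start from a function on $K$ that nearly attains $\omega(K)$ and run the wave equation for a random time. This removes all frequencies above $4\omega(K)$. Waves travel at unit speed and $K$ has inradius $\Omega(1/\omega(K))$, so the resulting function $\psi$ is still concentrated on a constant multiple of $K$. We average $f$ against a rescaling of $\psi^2$, with a correction near the boundary, and obtain band-limited functions above and below $f$.

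\paragraph{From Band-Limited Functions to Polynomials}
Such an average is a bounded quadratic form in the translate $\psi(\cdot-x)\in L^2$. We expand this Hilbert-space-valued function of $x$ in a Taylor series. By Plancherel's theorem, the squared norm of the remainder is at most an average of powers of linear forms in $x$. Only one-dimensional marginals of $\D$ enter, which is why the dimension disappears.

\paragraph{The Lower Bound}
We need two distributions with many equal moments whose supports are far apart in $\|\cdot\|_K$. A variational argument assigns weights to the coordinates so that $K$ has small weighted width. As a result, the parities of any point of $K$ in a suitable lattice can be predicted one at a time with few weighted mistakes. We then encode a secret bit in the parities of a random lattice point. Changing the secret forces many mistakes, so the two supports are separated. A low-degree monomial sees the parities of only a light set of coordinates, which reveals nothing about the secret. The weights may be spread over $\log k$ scales, and the secret sharing scheme lets us use all of them at once.

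\paragraph{Comparison to \cite{KSV26}}
We follow \cite{KSV26} in first sandwiching $f$ by regular functions and then passing to polynomials. Their regular functions are Lipschitz, and their polynomials come from Jackson's theorem on a $k$-dimensional ball containing nearly all of the mass. Both Jackson's theorem and the radius of that ball cost powers of $k$. Our argument uses neither.

\subsection{Applications}

Our polynomials have bounded coefficients, so the known reductions to testable learning and to fooling by moment matching apply (Section~\ref{sec:apps}). The learner needs an upper bound on $\sigma\omega(K)$ but does not need to know $K$. One consequence is a testable learner for thresholded networks, under norm and anticoncentration bounds, whose exponent is independent of width and depth.

\subsection{Related Work}

\paragraph{Sandwiching and Boundary Smoothness}
Euclidean boundary smoothness was introduced in \cite{CKK24}. The closest result to ours is \eqref{eq:ksv}, which builds on \cite{CKLS25} and is used in \cite{DIKM26}. Diakonikolas and Kane \cite{DK26} recently obtained Gaussian sandwiching degree $\widetilde O(q^2/\eps^2)$ for degree-$q$ polynomial threshold functions in any dimension. Their argument uses the algebraic structure of that class. Our lower bounds concern what follows from smoothness alone, and structured classes can do better.

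\paragraph{Kernels and Eigenvalues}
Squares of band-limited functions are classical kernels in multivariate Jackson theorems \cite{NS64,Yud76} and in FT-mollification \cite{DKN10}. Yudin's kernel comes from a Dirichlet eigenfunction of the \emph{frequency} domain, with distances measured in the Euclidean norm. Here the eigenvalue belongs to the set of perturbations. A related principle on the Boolean cube underlies the covering argument of Navon and Samorodnitsky \cite{NS09}. Localization by finite propagation speed goes back to \cite{CGT82}, and \cite{DK26} uses a Gaussian wave operator at a random time for sandwiching. Naor \cite{Nao24} related the Dirichlet eigenvalue of a unit ball to Lipschitz extension and random partitions. His reverse Faber--Krahn conjecture was proved by Colbrook and Stepaniants \cite{CS26}. We use their theorem only for the last sentence of Theorem~\ref{thm:gauss}.

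\paragraph{Degree Lower Bounds and Secret Sharing}
The connection between approximate degree and secret sharing is developed in \cite{BIVW16}, and weighted ramp schemes are built from wiretap codes in \cite{BHS23}. Our construction uses the scheme of Komargodski, Naor and Yogev \cite{KNY16}, coset coding \cite{OW84}, and a predictor modeled on Littlestone's \cite{Lit88}. Our choice of weights is a variant of the $\ell$-position argument of Figiel and Tomczak-Jaegermann \cite{FT79}.

\section{Preliminaries}

Concepts are Borel functions $\R^d\to\{\pm1\}$. We write $\|g\|_{\D,s}=(\E_\D|g|^s)^{1/s}$, and $\|\phi\|$ for the norm of $L^2(dx)$. The Fourier transform is unitary, with kernel $e^{-ix\cdot\xi}$. The sum of the absolute values of the coefficients of a polynomial $p$ is $\|p\|_\coef$.

The margin of a nonconstant concept satisfies
\begin{equation}\label{eq:lip}
|\Delta_f(x)-\Delta_f(y)|\le\|x-y\|_K .
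\end{equation}
Indeed, if $f(x)=f(y)$ then both margins are distances to the same set, and otherwise both are at most $\|x-y\|_K$. To verify smoothness it suffices, by taking limits, to bound $\pr[\Delta_f<\rho]$ for all $\rho>0$.

The frequency $\omega$ decreases when the set grows, and $\omega(tK)=\omega(K)/t$. A box with half-sides $a_i$ has $\omega=\frac\pi2(\sum_ia_i^{-2})^{1/2}$. We identify the orthogonal complement of the kernel of $\|\cdot\|_K$ with $\R^k$. Then $K$ is a cylinder over the bounded set $K\cap\R^k$, and the two have the same fundamental frequency.

\begin{definition}[Strictly Subexponential Distributions]\label{def:tails}
Let $\alpha\ge1$ and $\beta,\gamma>0$. A distribution $\D$ is \emph{$\gamma$-strictly subexponential} if $\pr_\D[|u\cdot x|\ge r]\le\alpha\exp(-\beta r^{1+\gamma})$ for all unit vectors $u$ and all $r\ge0$.
\end{definition}

Integrating the tail gives a constant $C_0=C_0(\alpha,\beta,\gamma)$ with
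\begin{equation}\label{eq:moments}
\|\xi\cdot x\|_{\D,q}\le C_0\,q^{1/(1+\gamma)}|\xi|\qquad(\xi\in\R^d,\ q\ge1).
\end{equation}

In Section~\ref{sec:lower}, $g$ is a standard Gaussian vector and $\chi_1,\chi_2,\dots$ are independent uniform signs. The \emph{contraction principle} says that $\E\sup_{x\in S}\sum_i\chi_ic_ix_i$ is nondecreasing in each $|c_i|$, and likewise with $g_i$ in place of $\chi_i$. The average with signs is at most $\sqrt{\pi/2}$ times the Gaussian one.

The \emph{K-convexity constant} $\Kc(K)$ is the least number such that every bounded measurable $X:\R^k\to\R^k$ satisfies
\[
\E\|Ag\|_K^2\le\Kc(K)^2\,\E\|X(g)\|_K^2,\qquad\text{where }A=\E[X(g)g^\top].
\]

\begin{fact}[Pisier; see {\cite[Chapter 2]{Pis89}}]\label{fact:pisier}
Every norm on $\R^k$ has $\Kc(K)=O(\log(k+1))$. If the normed space is isometric to a subspace of $L_p$ or $S_p$, with $1<p<\infty$, then $\Kc(K)=O_p(1)$.
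\end{fact}

\section{Main Result: The Upper Bound}\label{sec:upper}

The upper bound applies to the following pairs of concept classes and distributions.

\begin{assumption}[Valid Instances]\label{ass}
The distribution $\D$ is $\gamma$-strictly subexponential. Each $f\in\F$ has $\sigma$-smooth $K$-boundary under $\D$ for some $\sigma$ and $K$, which may depend on $f$, with $\sigma\,\omega(K)\le\Xi$.
\end{assumption}

\begin{theorem}[Upper Bound, restated]\label{thm:upper}
Under Assumption~\ref{ass}, for all $\eps\in(0,1)$ and $s\ge1$, every $f\in\F$ has $(\eps,s)$-sandwiching polynomials of degree at most
\[
\ell=C\,(\Xi/\eps^s)^{1+1/\gamma}+C\log(2/\eps),\qquad C=C(\alpha,\beta,\gamma,s).
\]
They satisfy $\|\pup\|_\coef,\|\pdown\|_\coef\le(2d)^{O(\ell)}$.
\end{theorem}

\subsection{Sandwiching by Band-Limited Functions}

We first construct the kernel.

\begin{lemma}\label{lem:kernel}
For every $\rho>0$ there is a real $\psi\in L^2(\R^d)$ with $\|\psi\|=1$ such that $\hat\psi$ vanishes outside the Euclidean ball of radius $\tau=12\,\omega(K)/\rho$ and $\int\|z\|_K^2\,\psi(z)^2\,dz\le\rho^2$.
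\end{lemma}

\begin{proof}
Write $\omega=\omega(K)$. A line with unit direction $u$ meets $K$ in an interval of length at most $2/\|u\|_K$. Wirtinger's inequality on these lines gives $\|\partial_u\phi\|\ge\frac\pi2\|u\|_K\|\phi\|$ for $\phi\in C_c^\infty(K)$. Hence $\omega>0$ and
\begin{equation}\label{eq:inradius}
\|z\|_K\le\tfrac2\pi\,\omega\,|z|\qquad\text{for all }z.
\end{equation}

Let $b(t)=\sqrt2\cos(\pi t)$ on $[-\frac12,\frac12]$ and $b=0$ elsewhere. Let $U$ be a real random variable with density $|\hat b|^2$. Then $\E U^2=\|b'\|^2=\pi^2$. The function $h(t)=\E\cos(tU)=\int b(r)b(r+t)\,dr$ vanishes for $|t|\ge1$, and $h(t)\ge1-\pi^2t^2/2$ for all $t$.

Choose a real $\phi\in C_c^\infty(K)$ with $\|\phi\|=1$ and $\|\nabla\phi\|^2\le\frac32\omega^2$. Define a real function $\psi_0$ by $\hat\psi_0(\xi)=h(|\xi|/(4\omega))\,\hat\phi(\xi)$. Its frequencies lie in the ball of radius $4\omega$, and
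\[
\|\psi_0\|\ge\langle\psi_0,\phi\rangle\ge1-\frac{\pi^2\|\nabla\phi\|^2}{32\,\omega^2}\ge1-\frac{3\pi^2}{64}>\frac12 .
\]
Let $\phi_t$ have Fourier transform $\cos(t|\xi|)\hat\phi(\xi)$, so that $\|\phi_t\|\le1$ and $\psi_0=\E\,\phi_{U/(4\omega)}$. The function $\phi_t$ solves the wave equation with initial value $\phi$ and initial velocity zero. It is therefore supported within Euclidean distance $|t|$ of $K$. On this support $\|z\|_K\le1+\frac2\pi\omega|t|$, by \eqref{eq:inradius}. Minkowski's inequality gives
\[
\Bigl(\int\|z\|_K^2\,\psi_0(z)^2\,dz\Bigr)^{1/2}\le1+\frac{\E|U|}{2\pi}\le\frac32 .
\]
Thus $\psi_0/\|\psi_0\|$ works for $\rho=3$, and a dilation gives the general case.
\end{proof}

Fix $\rho$ and $\psi$. For a bounded Borel function $g$, put $Tg(x)=\E\,g(x+Z)$, where $Z$ has density $\psi^2$.

\begin{lemma}\label{lem:bandlimited}
Let $f$ be nonconstant, with $\sigma$-smooth $K$-boundary under $\D$. Define
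\[
B(x)=\frac{\rho^2}{(\rho+\Delta_f(x))^2},\qquad \fup=T(f+32B),\qquad \fdown=T(f-32B).
\]
Then $\fdown\le f\le\fup$ everywhere, and $\|\fup-\fdown\|_{\D,s}\le256\,(\sigma\rho)^{1/s}$.
\end{lemma}

\begin{proof}
Let $V=(1+\|Z\|_K/\rho)^2$, so that $\E V\le4$. If $f(x+Z)\ne f(x)$, then $\|Z\|_K\ge\Delta_f(x)$, that is, $V\ge1/B(x)$. Markov's inequality gives $|Tf-f|\le8B$. By \eqref{eq:lip} we have $B(x)/V\le B(x+Z)\le B(x)V$. Taking expectations, with Jensen's inequality on the left, gives $B/4\le TB\le4B$.

These bounds show that $\fdown\le f\le\fup$ and $\fup-\fdown=64\,TB\le256B$. Finally, since $B\le1$,
\[
\E_\D B^s\le\E_\D B=\int_0^\infty\frac{2\rho^2}{(\rho+r)^3}\,\pr_\D[\Delta_f\le r]\,dr\le\sigma\int_0^\infty\frac{2\rho^2r}{(\rho+r)^3}\,dr=\sigma\rho.\qedhere
\]
\end{proof}

\subsection{Passing to Polynomials}

\begin{lemma}\label{lem:poly}
There is $C_1=C_1(\alpha,\beta,\gamma,s)\ge1$ with the following property. Let $|g|\le M$, and let $m\ge C_1\tau^{1+1/\gamma}$ be a positive integer. Then there are polynomials $q,r$ of degree at most $2m$ such that $|Tg-q|\le r$ on $\R^d$, and
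\[
\|r\|_{\D,s}\le3M2^{-m},\qquad\|q\|_\coef,\|r\|_\coef\le M(2d)^{O(m)} .
\]
\end{lemma}

\begin{proof}
Write $\psi_x=\psi(\cdot-x)$, so that $Tg(x)=\int g\,\psi_x^2$. All derivatives of $\psi$ lie in $L^2$. Define
\[
Q_x=\sum_{j<m}\frac{(-x\cdot\nabla)^j\psi}{j!},\qquad q(x)=\int g\,Q_x^2,\qquad
R(x)=\frac1{(m!)^2}\int(x\cdot\xi)^{2m}|\hat\psi(\xi)|^2\,d\xi .
\]
Both $q$ and $R$ are polynomials in $x$ of degree at most $2m$. For real $t$ we have $|e^{-it}-\sum_{j<m}(-it)^j/j!|\le|t|^m/m!$. Plancherel's theorem therefore gives $\|\psi_x-Q_x\|^2\le R(x)$ for every $x$. By Cauchy--Schwarz,
\[
|Tg-q|\le M\sqrt R\,(2+\sqrt R)\le M(2^{-m}+2^{m+1}R)=:r .
\]
The measure $|\hat\psi|^2d\xi$ is a probability measure on $\{|\xi|\le\tau\}$. Minkowski's inequality, \eqref{eq:moments} and $m!\ge(m/e)^m$ yield
\[
\|R\|_{\D,s}\le\Bigl(\frac{eC_0\,\tau\,(2ms)^{1/(1+\gamma)}}{m}\Bigr)^{2m}\le4^{-m}
\]
when $C_1$ is large enough. This gives the bound on $\|r\|_{\D,s}$.

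For a multi-index $I$ of order $j$ we have $\|\partial^I\psi\|\le\tau^j$. Hence $\|q\|_\coef\le M(\sum_{j<m}(d\tau)^j/j!)^2\le Md^{2m}e^{2\tau}$. Similarly $\|R\|_\coef\le d^me^{2\tau}$. Since $\tau\le m$, the coefficient bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $f$ is nonconstant. Take $\rho=(\eps/512)^s/\sigma$, so that $\tau\le12\cdot512^s\,\Xi/\eps^s$ and $\|\fup-\fdown\|_{\D,s}\le\eps/2$. Apply Lemma~\ref{lem:poly} to $g=f\pm32B$, with $M=33$ and $m=\lceil C_1\tau^{1+1/\gamma}+\log_2(800/\eps)\rceil$, and call the resulting polynomials $q_\pm,r_\pm$. Set $\pup=q_++r_+$ and $\pdown=q_--r_-$. Then $\pdown\le\fdown\le f\le\fup\le\pup$, and
\[
\|\pup-\pdown\|_{\D,s}\le\eps/2+2\|r_+\|_{\D,s}+2\|r_-\|_{\D,s}\le\eps/2+396\cdot2^{-m}\le\eps.\qedhere
\]
\end{proof}

\section{Main Result: The Lower Bounds}\label{sec:lower}

The constructions of Sections~\ref{sec:weights}--\ref{sec:pair} take place in $\R^k$. There we write $K$ for the bounded set $K\cap\R^k$.

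\subsection{From the Fundamental Frequency to a Weighted Width}\label{sec:weights}

A large frequency forces $K$ to be narrow on average, provided that the directions are weighted correctly.

\begin{lemma}\label{lem:weights}
There are an orthonormal basis of $\R^k$ and weights $w_1\ge\dots\ge w_k>0$ with sum $1$ such that, in this basis,
\begin{equation}\label{eq:gwidth}
\E\sup_{x\in K}\sum_i g_iw_i^{3/2}x_i\le\frac{4\,\Kc(K)}{\omega(K)} .
\end{equation}
There are also such a basis and such weights with
\begin{equation}\label{eq:rwidth}
\E\sup_{x\in K}\sum_i\chi_iw_i^{3/2}x_i\le\frac1\theta,\qquad\text{where }\theta=\frac{\omega(K)}{6\,\kappa(K)} .
\end{equation}
\end{lemma}

\begin{proof}
The function $N(A)=(\E\|Ag\|_K^2)^{1/2}$ is a norm on $k\times k$ matrices. Let $M$ minimize $\|M^{-1}\|_F^2$ among invertible matrices with $N(M)=1$, and call the minimum $\Lambda$. Replacing $M$ by $(MM^\top)^{1/2}$ and choosing an eigenbasis, we may assume that $M$ is diagonal with entries $(\Lambda w_i)^{-1/2}$, where $w_1\ge\dots\ge w_k>0$ and $\sum_iw_i=1$.

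We first show that $\omega(K)\le4\sqrt\Lambda$. For a unit vector $u$, conditioning on $g\cdot u$ and using Jensen's inequality gives $\|Mu\|_K\le N(M)=1$. Hence $\|x\|_K\le|M^{-1}x|\le\sqrt\Lambda\,|x|$. Let $\phi_0$ be the square root of the density of $Mg$, so that $\|\nabla\phi_0\|=\sqrt\Lambda/2$. The Lipschitz function $\phi=(2-\|x\|_K)_+\,\phi_0$ vanishes outside $2K$ and satisfies
\[
\|\phi\|\ge2-N(M)=1,\qquad\|\nabla\phi\|\le2\|\nabla\phi_0\|+\sqrt\Lambda=2\sqrt\Lambda .
\]
It is an $H^1$-limit of functions in $C_c^\infty(2K)$. So $\omega(2K)\le2\sqrt\Lambda$, as claimed.

For any matrix $A$ and small $t>0$, minimality gives $\|(M+tA)^{-1}\|_F^2\,(1+tN(A))^2\ge\Lambda$. Differentiating at $t=0$ yields
\[
\tr(M^{-3}A)\le\Lambda\,N(A).
\]
Let $X(g)\in\overline K$ be a measurable maximizer of $x\mapsto x\cdot M^{-3}g$, and take $A=\E[X(g)g^\top]$. Then $N(A)\le\Kc(K)$, and so
\[
\Lambda^{3/2}\,\E\sup_{x\in K}\sum_ig_iw_i^{3/2}x_i=\tr(M^{-3}A)\le\Lambda\,\Kc(K).
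\]
This proves \eqref{eq:gwidth}. Since $4\sqrt{\pi/2}<6$, it also proves \eqref{eq:rwidth} when $\kappa(K)=\Kc(K)$.

If $K$ is unconditional, we instead minimize $\sum_ia_i^{-2}$ over the points $a\in\overline K$ with positive coordinates, and call the minimum $\Lambda$. The open box with half-sides $a_i$ lies in $K$, so $\omega(K)\le\frac\pi2\sqrt\Lambda$. For $x\in K$, moving from $a$ towards $(|x_i|)_i\in K$ cannot decrease the objective. Hence $\sum_ia_i^{-3}|x_i|\le\Lambda$. With $w_i=a_i^{-2}/\Lambda$ this gives $\sum_iw_i^{3/2}|x_i|\le\Lambda^{-1/2}\le\pi/(2\omega(K))$. After reordering the coordinates, we obtain \eqref{eq:rwidth} with $\kappa(K)=1$.
\end{proof}

\subsection{Hiding a Bit in the Parities of a Lattice Point}

For $y\in\Z^n$, let $\bar y\in\Ft^n$ be its reduction modulo $2$. For positive weights $u_1,\dots,u_n$, a set $J\subseteq[n]$ and a finite nonempty $S\subseteq\Z^n$, write
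\[
u(J)=\sum_{i\in J}u_i,\qquad \mathsf{wid}(S)=\E\max_{y\in S}\sum_i\chi_iu_iy_i .
\]

\begin{lemma}[Small Width Implies Predictability]\label{lem:predict}
There is a rule that predicts each bit $\bar y_i$ from $\bar y_1,\dots,\bar y_{i-1}$ such that, for every $y\in S$, the set $J$ of mistakes satisfies $u(J)\le2\,\mathsf{wid}(S)$.
\end{lemma}

\begin{proof}
For a string $b\in\Ft^i$ that is a prefix of some $\bar y$ with $y\in S$, define
\[
\Phi(b)=\E\max\Bigl\{\sum_{j>i}\chi_ju_jy_j\;:\;y\in S,\ (\bar y_1,\dots,\bar y_i)=b\Bigr\}.
\]
This potential equals $\mathsf{wid}(S)$ on the empty string and $0$ on strings of length $n$.

Let $b$ have length $i-1$, and condition on the signs $\chi_j$ with $j>i$. For each extension $bc$ that occurs, let $y^c$ attain the maximum defining $\Phi(bc)$. Using $y^c$ for both values of $\chi_i$ shows that $\Phi(b)\ge\Phi(bc)$. If both extensions occur, then $|y^0_i-y^1_i|\ge1$. Use the vector with the larger $i$-th coordinate when $\chi_i=1$, and the other one when $\chi_i=-1$. This shows that
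\[
\Phi(b)\ge\tfrac12\bigl(\Phi(b0)+\Phi(b1)\bigr)+\tfrac12u_i .
\]
The rule predicts an occurring extension of largest potential. Along the prefixes of $\bar y$, for $y\in S$, the potential never increases, and a mistake at position $i$ lowers it by at least $u_i/2$.
\end{proof}

\begin{lemma}[Encoding a Secret]\label{lem:code}
Let $[n]$ consist of consecutive blocks $I_1,\dots,I_t$ of sizes $n_j=16^j$. Suppose that $u$ is constant on each block, put $v=u([n])$, and suppose that $\mathsf{wid}(S)\le v/400$. Then there are distributions $\nu_0,\nu_1$ on $\Ft^n$, with $\nu_0(0)>0$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item no $y\in S$ has $\bar y\in\supp\nu_0+\supp\nu_1$;
\item $\nu_0$ and $\nu_1$ have the same marginal on every $J\subseteq[n]$ with $u(J)\le v/200$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give block $j$ the weight $u(I_j)$. Call a set of blocks \emph{heavy} if its weight exceeds $v/2$, and \emph{light} otherwise.

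\emph{Predictable strings.} Call block $j$ \emph{hard} for $y\in S$ if the rule of Lemma~\ref{lem:predict} makes more than $n_j/100$ mistakes in it. All mistakes together weigh at most $v/200$. So the hard blocks of any $y\in S$ weigh strictly less than $v/2$.

Let $S_j\subseteq\Ft^{I_j}$ consist of the restrictions $\bar y_{I_j}$, over all $y\in S$ for which block $j$ is not hard. Such a string is determined by the at most $n_j/15$ earlier bits and the positions of the mistakes in $I_j$. The binary entropy of $0.01$ is below $0.081$, so $|S_j|\le2^{0.15n_j}$.

\emph{Inner codes.} Choose a uniformly random binary matrix $G_j=(G_j'\mid G_j'')$, where each half has $n_j$ rows and $n_j/4$ columns. Consider two properties:
\begin{enumerate}[label=(\roman*),nosep]
\item $G_jz\notin S_j$ for all $z\ne0$;
\item any set of at most $n_j/100$ rows of $G_j''$ is linearly independent.
\end{enumerate}
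By union bounds, they fail with probability at most $2^{-0.35n_j}$ and $2^{-0.16n_j}$, respectively. Since $n_j\ge16$, we can fix a matrix with both properties.

\emph{Secret sharing.} We use the scheme of \cite{KNY16}. Given a secret $c\in\Ft$, assign a bit $r_A$ to every $A\subseteq[t]$. Set $r_\emptyset=c$, set $r_A=0$ for heavy $A$, and choose all other bits independently and uniformly. The $j$-th share is
\[
z_j=\bigl(r_A+r_{A\setminus\{j\}}\bigr)_{A:\ \max A=j}\in\Ft^{2^{j-1}} .
\]
The shares of a heavy set $A$ determine $c$, since the entries indexed by the nonempty initial segments of $A$ sum to $r_A+r_\emptyset=c$. The shares of a light set $A'$ have a law that does not depend on $c$. Indeed, flipping $r_A$ for all $A\subseteq A'$ flips the secret and leaves these shares unchanged.

\emph{The distributions.} Pad $z_j$ with zeros to length $n_j/4$. Let $\nu_c$ be the law of the string whose $j$-th block is $G_j'z_j+G_j''\zeta_j$, where the vectors $\zeta_j$ are uniform and independent. Setting all random bits to zero shows that $\nu_0(0)>0$.

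For (a), suppose that $\bar y=b+b'$ with $y\in S$, $b\in\supp\nu_0$ and $b'\in\supp\nu_1$. The secrets differ, so the underlying shares agree only on a light set. They therefore differ on blocks of total weight at least $v/2$. By (i), each of these blocks is hard for $y$, a contradiction.

For (b), let $A'=\{j:|J\cap I_j|>n_j/100\}$. Its weight is at most $100\,u(J)\le v/2$, so the joint law of the blocks in $A'$ does not depend on $c$. By (ii), the bits of $J$ in each other block are uniform, and independent of the shares and of all other blocks.
\end{proof}

We apply this to the lattice points of $K$. Fix $A_0=12800$ and $c_0=1/6400$, and let $e_1,\dots,e_k$ be the basis in \eqref{eq:rwidth}.

\begin{proposition}\label{prop:lattice}
There are $n\le k$, positive weights $u_1,\dots,u_n$ with sum at most $1$, and distributions $\nu_0,\nu_1$ on $\Ft^n$ with $\nu_0(0)>0$, such that the following holds for the linear map
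\[
\Gamma y=\frac{A_0}{\theta}\sum_{i\le n}\frac{y_i}{\sqrt{u_i}}\,e_i .
\]
If $\bar y\in\supp\nu_0$ and $\bar y'\in\supp\nu_1$, then $\|\Gamma y-\Gamma y'\|_K\ge1$. Moreover, $\nu_0$ and $\nu_1$ have the same marginal on every $J$ with $u(J)\le c_0$.
\end{proposition}

\begin{proof}
For any $n\le k$ and any weights $0<u_i\le w_i$, consider the finite set $S=\{y\in\Z^n:\Gamma y\in K\}$. If $x=\Gamma y$, then $u_iy_i=(\theta/A_0)u_i^{3/2}x_i$. So \eqref{eq:rwidth} and the contraction principle give $\mathsf{wid}(S)\le1/A_0$.

If $w_1\ge1/32$, take $n=1$ and $u_1=w_1$, and let $\nu_c$ be the point mass at $c$. The set $S$ is symmetric, so the width bound forces $S=\{0\}$. Only the empty set has weight at most $c_0$. Both claims follow.

If $w_1<1/32$, then $k>32$. Cut $[k]$ into consecutive blocks of sizes $16,16^2,\dots$, and let $[n]$ be the union of the complete blocks $I_1,\dots,I_t$. On $I_j$, set $u_i=\min_{i'\in I_j}w_{i'}$. For each $j\le t$, the next block, complete or not, has $w$-weight at most $16\,u(I_j)$. The first block has $w$-weight below $1/2$. Hence $v=u([n])\ge1/32$. Now $\mathsf{wid}(S)\le v/400$ and $c_0\le v/200$, so Lemma~\ref{lem:code} applies.
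\end{proof}

\subsection{Separated Distributions with Equal Moments}\label{sec:pair}

\begin{proposition}\label{prop:pair}
Let $\beta'\ge1$ and $\gamma>0$. There is $c_1=c_1(\beta',\gamma)>0$ such that, for every $K$ and all sufficiently small $\rho$, there are finitely supported distributions $\mu_0,\mu_1$ with these properties:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|x-x'\|_K\ge\rho$ for all $x\in\supp\mu_0$ and $x'\in\supp\mu_1$;
\item their moments agree up to degree $c_1(\theta/\rho)^{1+1/\gamma}$;
\item both satisfy $\pr[|x|\ge r]\le\exp(-\beta'r^{1+\gamma})$ for all $r\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a small constant $\eta=\eta(\beta',\gamma)$, set
\[
\tau=\frac{\theta}{2A_0\rho},\qquad L=\eta\,\tau^{1+1/\gamma},\qquad R=L/\tau .
\]
Note that $R^{1+\gamma}=\eta^\gamma L$. As $\rho\to0$ all three quantities tend to infinity, while the objects of Proposition~\ref{prop:lattice} stay fixed. We may thus assume that $N_i:=\lceil Lu_i\rceil\le2Lu_i$ for all $i$.

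\emph{Matching the moments.} Let $Y_1,\dots,Y_n$ be independent, with $Y_i+N_i\sim\mathrm{Bin}(2N_i,\frac12)$. To sample from $\pi_c$, draw $b\sim\nu_c$, draw $Y$ conditioned on $\bar Y=b$, and output $x=\rho\,\Gamma Y$. The supports of $\pi_0$ and $\pi_1$ satisfy (a). Their points also satisfy
\[
|x|^2\le\frac{\rho^2A_0^2}{\theta^2}\sum_i\frac{(2Lu_i)^2}{u_i}\le R^2 .
\]
For large $L$ we have $\pi_0(0)\ge\nu_0(0)\prod_i(2N_i+1)^{-1}\ge L^{-2n}$.

For integers $0\le a<2N$ we have $\sum_j(-1)^j\binom{2N}{j}(j-N)^a=0$. So $\E[Y_i^a\mid\bar Y_i]$ does not depend on $\bar Y_i$ when $a<2N_i$. Consider a monomial $\prod_iY_i^{a_i}$ of degree at most $2c_0L$. Its conditional expectation given $\bar Y$ depends only on the parities in $J=\{i:a_i\ge2N_i\}$. Since $2L\,u(J)\le\sum_ia_i$, we have $u(J)\le c_0$. Hence the moments of $\pi_0$ and $\pi_1$ agree up to degree $2c_0L$.

\emph{Correcting the tails.} We spend half of this degree on a reweighting. For each integer $0\le j\le\log_2R$, choose an odd integer $d_j\in[2R/2^j,4R/2^j]$ and set $h_j=\lceil\beta'2^{(j+1)(1+\gamma)}+2n\ln L\rceil$. With $T_m$ denoting the Chebyshev polynomial of degree $m$, define
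\[
P(x)=\prod_j\left(\frac{T_{d_j}(|x|/R)}{d_j|x|/R}\right)^{2h_j}.
\]
This is a nonnegative polynomial in $|x|^2$, and $P(0)=1$. For odd $m$ and $|t|\le1$ we have $|T_m(t)|\le\min\{1,m|t|\}$. So, when $|x|\le R$, every factor is at most $1$, and the $j$-th factor is at most $4^{-h_j}$ if $|x|\ge2^j$. Choosing $j$ with $2^j\le|x|<2^{j+1}$ gives
\begin{equation}\label{eq:damp}
P(x)\le L^{-2n}\exp(-\beta'|x|^{1+\gamma})\qquad(1\le|x|\le R).
\end{equation}
The degree of $P$ is at most
\[
\sum_j2h_jd_j\le O_{\beta',\gamma}(R^{1+\gamma})+16R\,(2n\ln L+1)=\bigl(O_{\beta',\gamma}(\eta^\gamma)+o(1)\bigr)L .
\]
This is at most $c_0L$ if we first choose $\eta$ small and then $\rho$ small.

Consequently $Z=\int P\,d\pi_0=\int P\,d\pi_1$, and $Z\ge\pi_0(0)\ge L^{-2n}$. Set $\mu_c=P\pi_c/Z$. These distributions inherit (a), their moments agree up to degree $c_0L$, and \eqref{eq:damp} gives (c).
\end{proof}

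\subsection{The Hard Concept}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $\delta=(2\eps)^s$ and $\rho=8\delta/\sigma$, with $\eps$ small enough that both are below $1$. Fix a point $x_*$, independent of $\eps$, such that $\|x\|_K\ge1+1/\sigma$ whenever $|x-x_*|\le1$. Take $\mu_0,\mu_1$ from Proposition~\ref{prop:pair} with $\beta'=\max\{1,2^{1+\gamma}\beta\}$, and translate both by $x_*$. Let $\mu=(\mu_0+\mu_1)/2$. The distribution $\D$ outputs a sample from $\mu$ with probability $\delta$, and the origin otherwise.

\emph{Tails.} For $r>0$, property (c) and the inequality $(r/2)^{1+\gamma}\le(r-|x_*|)_+^{1+\gamma}+|x_*|^{1+\gamma}$ give
\[
\pr_\D[|x|\ge r]\le\delta\exp\bigl(\beta'-\beta'(r-|x_*|)_+^{1+\gamma}\bigr)\le\delta\exp\bigl(\beta'+\beta'|x_*|^{1+\gamma}\bigr)\exp(-\beta r^{1+\gamma}).
\]
So $\D$ satisfies Definition~\ref{def:tails} when $\eps$ is small.

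\emph{The concept.} Let $A=\{x\in\supp\mu_1:|x-x_*|<1\}$, so that $\mu_1(A)\ge1-1/e>1/2$. Let $h(x)=\min_{a\in A}\|x-a\|_K$ for $x\in\R^d$, and let $\lambda$ be the law of $h$ under $\mu$. By the Hardy--Littlewood weak-type inequality, the set on which the centered maximal function of $\lambda$ exceeds $4/\rho$ has length at most $3\rho/4$. So there is $r_0\in(0,\rho)$ with
\[
\lambda([r_0-t,r_0+t])\le8t/\rho\qquad\text{for all }t>0 .
\]
Set $f(x)=1$ if $h(x)<r_0$, and $f(x)=-1$ otherwise. Then $f=1$ on $A$, and $f=-1$ on $\supp\mu_0$.

\emph{Smoothness.} We have $\Delta_f(x)\ge|h(x)-r_0|$. In particular $\Delta_f(0)\ge1/\sigma$. For $0<t<1/\sigma$ it follows that $\pr_\D[\Delta_f\le t]\le8\delta t/\rho=\sigma t$. For $t\ge1/\sigma$ this bound is trivial.

\emph{Inapproximability.} Let $p$ have degree at most $c_1(\theta/\rho)^{1+1/\gamma}$. Then $\int p\,d\mu_0=\int p\,d\mu_1$, so
\[
2\int|f-p|\,d\mu\ge\int(f-p)\,d(\mu_1-\mu_0)=\int f\,d\mu_1+1\ge2\mu_1(A)>1 .
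\]
Therefore $\|f-p\|_{\D,s}\ge\delta^{1/s}\|f-p\|_{\mu,1}>\eps$. An upper sandwiching polynomial would satisfy $\|f-\pup\|_{\D,s}\le\eps$, so its degree must be larger. Substituting $\theta/\rho=\sigma\omega(K)/(48\,\kappa(K)(2\eps)^s)$ completes the proof.
\end{proof}

\begin{remark}
Some restriction on $\eps$ is necessary. Let $\|x\|_K=d^{-3/4}|x|$ and $\sigma=1$, so that $\omega(K)=\Theta(d^{1/4})$. Some point with $|x|=O(\sqrt d)$ has margin above $1/4$. For large $d$, the concept is therefore constant on the Euclidean ball of radius $d^{3/4}/5$ about the origin. The quadratics $f(0)\pm50|x|^2/d^{3/2}$ then sandwich it with error $O(d^{-1/2})$.
\end{remark}

\subsection{The Gaussian Distribution}

Under the Gaussian we use a lattice quadrature rule, which gives a bound in terms of volume.

\begin{proposition}\label{prop:gauss}
Let $E\subseteq\R^k$ be a subspace of dimension $m\ge1$, let $K_E$ be the orthogonal projection of $K$ onto $E$, and put $\tau_E=\sqrt m\,\vol(K_E)^{-1/m}$. For every integer $s\ge1$, every $\sigma>0$ and all sufficiently small $\eps$, some concept with $\sigma$-smooth $K$-boundary under the standard Gaussian has $(\eps,s)$-sandwiching degree $\Omega(\sigma^2\tau_E^2/(s\,\eps^{2s}))$.
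\end{proposition}

\begin{proof}
By the Minkowski--Hlawka theorem, $E$ contains a lattice $\mathcal L^*$ of covolume $(2\pi)^m/\vol(K_E)$ whose shortest nonzero vector has length $\tau_0=\Omega(\tau_E)$. The lattice $\mathcal L=\{x\in E:x\cdot\xi\in2\pi\Z\text{ for all }\xi\in\mathcal L^*\}$ has covolume $\vol(K_E)$.

Set $\delta=4\eps^s$ and $\rho=4\delta/\sigma$. Let $H=\{x\in E:x_1\ge t\}$ have Gaussian measure $\delta$, and let $A=\rho\mathcal L\cap H$. Define $f(x)=1$ exactly when the projection of $x$ onto $E$ lies in $A$.

Let $\varphi$ be the Gaussian density on $E$. As $\eps\to0$,
\begin{equation}\label{eq:riemann}
\vol(\rho K_E)\sum_{a\in A}\varphi(a)=(1+o(1))\,\delta,\qquad
\vol(\rho K_E)\sum_{a\in A}\sup_{a+\rho K_E}\varphi=(1+o(1))\,\delta .
\end{equation}
To see this, attach a fundamental cell of $\rho\mathcal L$ to each $a\in A$. The cells have diameter $O(\rho)$, and $\ln\varphi$ varies by $O(\rho(1+|y|))$ within distance $O(\rho)$ of a point $y$. So, for some $C$ independent of $\eps$, both expressions lie between the two integrals $\int_{y_1\ge t\pm C\rho}e^{\mp C\rho(1+|y|)}\varphi(y)\,dy$. These integrals equal $(1+o(1))\delta$, because $t\le\sqrt{2\ln(1/\delta)}$ implies $\rho t\to0$.

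\emph{Smoothness.} If $\Delta_f(x)<r$, then the projection of $x$ lies in $A+rK_E$. For $r\le\rho$, \eqref{eq:riemann} bounds the measure of this set by $2\delta(r/\rho)^m\le\sigma r$. For $r>\rho$, we use that it lies in $\{x_1\ge t-rh\}$, where $h=\sup_{x\in K_E}x_1$. Treating $rh\le t/2$ and $rh>t/2$ separately, we see that this halfspace has measure at most $\delta+rh\max\{e^{-t^2/8},2/t\}$. This is at most $\sigma r$ for small $\eps$, since $\delta\le\sigma r/4$ and $t\to\infty$.

\emph{Quadrature.} Let $G\ge0$ be a polynomial on $E$ of degree $n\le\tau_0^2/(12\rho^2)$. The degree-$j$ Hermite component of $e^{i\xi\cdot g}$ has squared norm $e^{-|\xi|^2}|\xi|^{2j}/j!$. The sum of these over $j\le n$ is at most $2^ne^{-|\xi|^2/2}$. Hypercontractivity gives $(\E G^2)^{1/2}\le3^n\E G$. So, for $|\xi|\ge\tau_0/\rho$,
\[
\bigl|\E[G(g)e^{i\xi\cdot g}]\bigr|\le(3\sqrt2)^ne^{-|\xi|^2/4}\,\E G\le e^{-|\xi|^2/8}\,\E G .
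\]
For small $\rho$, Poisson summation now yields
\begin{equation}\label{eq:poisson}
\vol(\rho K_E)\sum_{a\in\rho\mathcal L}G(a)\varphi(a)=\sum_{\xi\in\mathcal L^*/\rho}\E[G(g)e^{i\xi\cdot g}]\le2\,\E G .
\end{equation}

Suppose that $f$ has $(\eps,s)$-sandwiching polynomials of degree at most $\tau_0^2/(12s\rho^2)$. Since $f=-1$ on a dense set, $\pdown\le-1$ everywhere. Let $G$ be the Gaussian average of $(\pup-\pdown)^s$ over $E^\perp$. Then $G\ge0$, $G\ge2$ on $A$, and $\E G\le\eps^s$. By \eqref{eq:riemann} and \eqref{eq:poisson}, we get $\delta\le2\eps^s$, a contradiction.
\end{proof}

\begin{fact}[Reverse Faber--Krahn Inequality \cite{CS26}]\label{fact:rfk}
Every symmetric convex body $K\subset\R^k$ has a volume-preserving linear image $K'$ with $\omega(K')\le C\sqrt k\,\vol(K)^{-1/k}$, where $C$ is universal.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Take the basis and weights in \eqref{eq:gwidth}. The weights sum to $1$, so some $m$ has $mw_m\ge1/(1+\ln k)$. Let $E$ be the span of the first $m$ basis vectors. Urysohn's inequality and the contraction principle give
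\[
\vol(K_E)^{1/m}\le\frac Cm\,\E\sup_{x\in K}\sum_{i\le m}g_ix_i\le\frac{4C\,\Kc(K)}{m\,w_m^{3/2}\,\omega(K)}
\]
for a universal $C$. By Fact~\ref{fact:pisier}, $\tau_E=\Omega(\omega(K)/\log^{5/2}(k+1))$. If $K$ is in Faber--Krahn position, Fact~\ref{fact:rfk} gives $\tau_E=\Omega(\omega(K))$ for $E=\R^k$. In both cases we conclude by Proposition~\ref{prop:gauss}.
\end{proof}

\section{Sandwiching Degree Bounds for Specific Concept Classes}

To apply Theorem~\ref{thm:main}, we need estimates of $\omega$. The next proposition gives the first three rows of Table~\ref{table}. The seminorms in (a) and (b) are unconditional, which is why the corresponding rows are tight.

\begin{proposition}\label{prop:omega}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item If $\|x\|_K=|Wx|$, then $\frac12\|W\|_*\le\omega(K)\le\frac\pi2\|W\|_*$.
\item The unit ball of $\ell_p^k$ has $\omega=\Theta(k^{1/2+1/p})$, for $1\le p\le\infty$.
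\item $\omega(K_1\cap\dots\cap K_t)\le2(\sum_i\omega(K_i)^2)^{1/2}$. In particular, $\omega(K)\le\pi\|W\|_F$ if $\|x\|_K=\|Wx\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In a basis of right singular vectors, $\|x\|_K^2=\sum_{i\le k}s_i^2x_i^2$, where the $s_i$ are the nonzero singular values. The open box with half-sides $(s_i\|W\|_*)^{-1/2}$ lies in $K$, which gives the upper bound. For $\phi\in C_c^\infty(K)$, integration by parts gives $\|W\|_*\|\phi\|^2=-2\int\phi\sum_is_ix_i\partial_i\phi\le2\|\phi\|\,\|\nabla\phi\|$.

(b) The ball contains a cube of half-side $k^{-1/p}$. The lower bound follows from $\vol(K)^{1/k}=O(k^{-1/p})$ and the Faber--Krahn inequality $\omega(K)=\Omega(\sqrt k\,\vol(K)^{-1/k})$.

(c) We use Lieb's averaging argument \cite{Lie83}. Take real $\phi_i\in C_c^\infty(K_i)$ of unit norm, and let $\Phi_y(x)=\phi_1(x)\prod_{i\ge2}\phi_i(x-y_i)$. Then $\int\|\Phi_y\|^2dy=1$. Also $\int\|\nabla\Phi_y\|^2dy=\sum_i\|\nabla\phi_i\|^2$, since the cross terms contain a factor $\int\phi_i\nabla\phi_i=0$. So some nonzero $\Phi_y$ has $\|\nabla\Phi_y\|^2/\|\Phi_y\|^2\le\sum_i\|\nabla\phi_i\|^2$. Any two points of its support differ by an element of $2\bigcap_iK_i$, so a translate of $\Phi_y$ is supported in that set. For the last claim, the slab $\{|w\cdot x|<1\}$ has frequency $\frac\pi2|w|$.
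\end{proof}

\subsection{Networks of Unbounded Width}

\begin{theorem}\label{thm:nets}
Let $\D$ be $\gamma$-strictly subexponential, and let $f(x)=\sign(F(Wx))$, where $\pr_\D[|F(Wx)|\le r]\le\sigma r$ for all $r\ge0$. Then $f$ satisfies Assumption~\ref{ass} with $\Xi=\frac\pi2\sigma\|W\|_*$ if $F$ is $1$-Lipschitz in $\ell_2$, and with $\Xi=\pi\sigma\|W\|_F$ if $F$ is $1$-Lipschitz in $\ell_\infty$.
\end{theorem}

\begin{proof}
In the seminorm $|Wx|$ or $\|Wx\|_\infty$, respectively, we have $\Delta_f(x)\ge|F(Wx)|$. So the boundary is $\sigma$-smooth, and Proposition~\ref{prop:omega} applies.
\end{proof}

Consider a network with first layer $W$ and $1$-Lipschitz activations. The first case covers later layers of operator norm at most $1$. The second covers later layers whose rows have $\ell_1$ norm at most $1$. In neither case do the width and depth enter the degree.

\subsection{Functions of Low-Dimensional Concepts}

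The freedom to choose the norm helps even when all hypotheses are Euclidean.

\begin{theorem}\label{thm:compose}
Let $\D$ be $\gamma$-strictly subexponential. For $i\le t$, let $f_i$ have intrinsic dimension $k_i$ and $\sigma_i$-smooth Euclidean boundary under $\D$. Then every Boolean function of $f_1,\dots,f_t$ satisfies Assumption~\ref{ass} with
\[
\Xi=\pi\Bigl(\sum_i(\sigma_ik_i)^{2/3}\Bigr)^{3/2}.
\]
\end{theorem}

\begin{proof}
Let $P_i$ be the orthogonal projection onto the subspace on which $f_i$ depends. Use the seminorm $\|x\|_K=\max_i|P_ix|/a_i$, where $a_i=(k_i^2/\sigma_i)^{1/3}$. If the $K$-margin of the combined concept is below $\rho$, then some $f_i$ has Euclidean margin below $a_i\rho$. So the $K$-boundary is $\sigma$-smooth with $\sigma=\sum_ia_i\sigma_i$. Proposition~\ref{prop:omega} gives $\omega(K)\le\pi(\sum_ik_i^2/a_i^2)^{1/2}$. Both sums equal $\sum_i(\sigma_ik_i)^{2/3}$.
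\end{proof}

For subgaussian $\D$, equal parameters, and constant $\eps$ and $s$, this gives degree $O(\sigma^2k^2t^3)$. The bound of \cite{KSV26} is $\widetilde O(\sigma^2k^3t^5)$. We do not claim that our exponent of $t$ is optimal.

\section{Applications}\label{sec:apps}

Throughout this section, $\F$ and $\D$ satisfy Assumption~\ref{ass}, and $\ell$ is the degree in Theorem~\ref{thm:upper} for $s=1$.

\paragraph{Learning Theory}
A tester-learner \cite{RV23} receives samples from an arbitrary labeled distribution. It must accept, with high probability, if the marginal is $\D$. Except with small probability, whenever it accepts it must output a hypothesis whose error is within $\eps$ of the best in $\F$. The reduction of \cite{GKK23}, in the form used in \cite[Section 5.1]{KSV26}, needs only $(\Omega(\eps),1)$-sandwiching polynomials of degree $O(\ell)$ with coefficient sums $(2d)^{\widetilde O(\ell)}$. Theorem~\ref{thm:upper} supplies them.

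\begin{theorem}[Combination of \cite{GKK23} with Theorem~\ref{thm:upper}]
The class $\F$ has a tester-learner with respect to $\D$ whose time and sample complexity are $(2d)^{\widetilde O(\ell)}$, for constant failure probability.
\end{theorem}

Theorem~\ref{thm:upper} can replace \eqref{eq:ksv} in the same way in the reduction for learning with distribution shift \cite{CKK24}. For polynomially hypercontractive $\D$, it can also be used for heavy contamination \cite{KSTV25} and, with $s=2$, for PQ learning \cite{GSSV24}.

\paragraph{Pseudorandomness}
Moment matching fools every sandwiched class \cite{Baz09,GKK23}.

\begin{theorem}
If every moment of $\D'$ of degree at most $\ell$ is within $\zeta$ of the corresponding moment of $\D$, then $|\E_{\D'}f-\E_\D f|\le\eps+\zeta\,(2d)^{O(\ell)}$ for all $f\in\F$.
\end{theorem}

\begin{proof}
We have $\E_{\D'}f\le\E_{\D'}\pup\le\E_\D\pup+\zeta\|\pup\|_\coef\le\E_\D f+\eps+\zeta\|\pup\|_\coef$. The other direction uses $\pdown$.
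\end{proof}

\begin{thebibliography}{KKMS08}
\small
\bibitem[Baz09]{Baz09} L. Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 2009.
\bibitem[BHS23]{BHS23} F. Benhamouda, S. Halevi, L. Stambler. Weighted secret sharing from wiretap channels. \emph{ITC}, 2023.
\bibitem[BIVW16]{BIVW16} A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem[CGT82]{CGT82} J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.}, 1982.
\bibitem[CKK+24]{CKK24} G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. \emph{NeurIPS}, 2024.
\bibitem[CKLS25]{CKLS25} G. Chandrasekaran, A. Klivans, L. L. Lee, K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021.
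\bibitem[CS26]{CS26} M. Colbrook, G. Stepaniants. An affine reverse Faber--Krahn inequality via information decay. arXiv:2611.02279.
\bibitem[DIKM26]{DIKM26} I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
\bibitem[DK26]{DK26} I. Diakonikolas, D. Kane. Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.
\bibitem[DKN10]{DKN10} I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.
\bibitem[FP26]{FP26} D. Faifman, I. Polterovich. The Faber--Krahn position of convex bodies and Gaussian measure inequalities. arXiv:2607.21539.
\bibitem[FT79]{FT79} T. Figiel, N. Tomczak-Jaegermann. Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel J. Math.}, 1979.
\bibitem[GKK23]{GKK23} A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
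\bibitem[GSSV24]{GSSV24} S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. \emph{NeurIPS}, 2024.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[KNY16]{KNY16} I. Komargodski, M. Naor, E. Yogev. How to share a secret, infinitely. \emph{TCC}, 2016.
\bibitem[KSTV25]{KSTV25} A. Klivans, K. Stavropoulos, K. Tian, A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. \emph{NeurIPS}, 2025.
\bibitem[KSV26]{KSV26} A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
\bibitem[Lie83]{Lie83} E. Lieb. On the lowest eigenvalue of the Laplacian for the intersection of two domains. \emph{Invent. Math.}, 1983.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 1988.
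\bibitem[Nao24]{Nao24} A. Naor. \emph{Extension, Separation and Isomorphic Reverse Isoperimetry}. Memoirs of the EMS, 2024.
\bibitem[NS64]{NS64} D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 1964.
\bibitem[NS09]{NS09} M. Navon, A. Samorodnitsky. Linear programming bounds for codes via a covering argument. \emph{Discrete Comput. Geom.}, 2009.
\bibitem[OW84]{OW84} L. Ozarow, A. Wyner. Wire-tap channel II. \emph{AT\&T Bell Labs. Tech. J.}, 1984.
\bibitem[Pis89]{Pis89} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[RV23]{RV23} R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.
\bibitem[Yud76]{Yud76} V. Yudin. The multidimensional Jackson theorem. \emph{Math. Notes}, 1976.
\end{thebibliography}

\end{document}
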